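\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption A}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Critical Growth of Cumulative Samples for the Spectral Projected Subgradient Method on Unbounded Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Spectral Projected Subgradient (SPS) method for minimizing an expectation over a closed convex subset of $\R^n$, when iteration $k$ uses the first $N_k$ elements of one i.i.d.\ sample. The sampled functions are convex and have a common lower bound, and a solution exists. On compact sets, $N_k\to\infty$ is known to be enough to approach the optimal value. On unbounded sets the known results require summable errors, which for $N_k\approx(\ln k)^\beta$ typically means $\beta>2$. We prove that for uniformly Lipschitz functions the critical exponent is $2/5$. Above it, the objective values converge to the optimal value almost surely, although the iterates may be unbounded. Below it, there is a problem in three variables on which the objective values tend to $+\infty$ almost surely, for all admissible step sizes, spectral coefficients and subgradients. No such problem exists in two variables. We also find the exact worst-case exponent of the error for every $\beta<2$, and the critical exponent for Lipschitz moduli with polynomial tails. If the modulus is only integrable, then every predetermined nondecreasing sequence $N_k\to\infty$, however fast, fails on some problem.
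\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in\Omega} f(x)=E(F(x,\xi)),
\end{equation}
where $\Omega\subseteq\R^n$ is closed and convex, and the functions $F(\cdot,\xi)$ are convex, Lipschitz continuous, possibly nonsmooth, and bounded from below by a common constant. We suppose that a solution $x^*$ exists and write $f^*=f(x^*)$. Given independent copies $\xi_1,\xi_2,\ldots$ of $\xi$, the Sample Average Approximation (SAA) of $f$ is
$$f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi_i).$$
A variable sample size method works with $f_{N_k}$ at iteration $k$. Thus, throughout the paper, the samples are cumulative: old observations are reused.

Kreji\'c, Krklec Jerinki\'c and Ostoji\'c \cite{SPS} extended the spectral projected gradient method \cite{BMR} to nonsmooth problems of the form \eqref{prob}. They introduced the SPS method and its line search version LS-SPS, both with step sizes of order $1/k$. If the subgradients are bounded and either $\Omega$ or the sequence of iterates is bounded, they show that $N_k\to\infty$, at any speed, implies
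\begin{equation}\label{liminf}
\liminf_{k\to\infty}f(x_k)=f^*\quad\text{almost surely (a.s.)}.
\end{equation}
For unbounded sets, such as the nonnegative orthant, they first prove that the iterates are bounded \cite[Proposition 3.4 and Theorem 3.5]{SPS}. This uses the condition
\begin{equation}\label{summ}
\sum_k\frac{|f_{N_k}(x_k)-f(x_k)|+|f_{N_k}(x^*)-f(x^*)|}{k}<\infty,
\end{equation}
which is also assumed for the later adaptive method AN-SPS \cite{ANSPS}. For errors of the usual order $N_k^{-1/2}$ and $N_k\approx(\ln k)^\beta$, condition \eqref{summ} means $\beta>2$. We ask how far it can be weakened, and in particular whether $N_k\to\infty$ is enough for \eqref{liminf} on every feasible set.

The question is related to overfitting in learning theory. For gradient descent on smooth convex losses, with $N$ observations and step sizes that sum to $T$, stability arguments give an expected error of order $1/T+T/N$ \cite{HRS}; see \cite{BFGT} for nonsmooth losses. Zhang, Teng and Zhang \cite{ZTZ} prove a matching lower bound without constraints, where the problem may depend on the step size and the number of iterations. Since $T\approx\ln k$ for SPS, these results suggest the threshold $\beta=1$. On bounded sets, the overfitting examples in \cite{SSSS,Feldman,AKL,BL} let the dimension grow with $N$. In the other direction, Carmon, Livni and Yehudayoff \cite{CLY} show that SAA solutions on the unit ball have error of order $n/N+N^{-1/2}$, up to logarithms. Faster rates for subgradient methods are obtained in \cite{CFTZ} for a bounded region and a locally strongly convex expectation. Our question concerns a single problem, of fixed dimension, along an infinite run that may leave every bounded set. It has a different answer from the one suggested by $T/N$.

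Let $T_k=\sum_{l\le k}1/l\approx\ln k$. Under the assumptions stated after \eqref{prob}, our results are as follows.
\begin{itemize}
\item[i)] If the functions $F(\cdot,\xi)$ are uniformly Lipschitz and $N_k$ is of order $T_k^\beta$, then a.s., for large $k$ and up to a power of $\ln T_k$, the error $f(x_k)-f^*$ is at most
\begin{equation}\label{three}
\frac1{T_k}+\frac1{\sqrt{N_k}}+\frac{\sqrt{T_k}}{N_k^{5/4}}.
\end{equation}
Hence the whole sequence of values converges if $\beta>2/5$ (Theorem \ref{upper}).
\item[ii)] For each $\beta<2$ there is a uniformly Lipschitz problem in $\R^3$ on which $\|x_k\|\to\infty$ and the exponent of $T_k$ in \eqref{three} is attained. If $\beta<2/5$, then $f(x_k)\to+\infty$ a.s. Neither the spectral coefficient nor the line search can prevent this (Theorem \ref{lower}).
\item[iii)] We find the critical exponent when the Lipschitz modulus has a polynomial tail (Corollary \ref{crit}). If the modulus is only integrable, no predetermined nondecreasing sequence $N_k\to\infty$ guarantees \eqref{liminf} (Theorem \ref{any}).
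\item[iv)] If $n\le2$ and the modulus is integrable, then $N_k\to\infty$ implies \eqref{liminf}. So the examples have the smallest possible dimension (Theorem \ref{plane}).
\end{itemize}
Results i)--iii) are proved for step sizes of order $k^{-q}$, $1/2\le q\le1$, with $T_k=\sum_{l\le k}l^{-q}$. For the classical choice $q=1/2$, the critical sample size in i) and ii) is $k^{1/5}$. The estimates are asymptotic for each fixed problem, so they do not conflict with \cite{ZTZ}. We do not decide what happens exactly at the critical exponent.

Section 2 recalls the method. The upper bounds are proved in Section 3 and the examples are constructed in Section 4. Section 5 contains final remarks.

\section{The Method}

We recall the algorithm of \cite{SPS}, with the iterations numbered from $1$. The orthogonal projection onto $\Omega$ is denoted by $P_\Omega$, and $t^+=\max\{t,0\}$.

\medskip
\noindent{\bf Algorithm 1: SPS}
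\begin{itemize}
\item[S0] \textit{Initialization.} Take $x_1\in\Omega$, $N_1\in\mathbb N$, $0<C_1<1<C_2$, $0<\underline\zeta\le\zeta_1\le\overline\zeta$ and $k=1$.
\item[S1] \textit{Direction.} Pick any $\bar g_k\in\partial f_{N_k}(x_k)$.
\item[S2] \textit{Step size.} Pick any $\alpha_k\in[C_1/k,C_2/k]$.
\item[S3] \textit{Main update.} Put $x_{k+1}=P_\Omega(x_k-\alpha_k\zeta_k\bar g_k)$.
\item[S4] \textit{Sample size.} Pick $N_{k+1}\in\mathbb N$.
\item[S5] \textit{Spectral coefficient.} With $s_k=x_{k+1}-x_k$ and $y_k\in\partial f_{N_k}(x_{k+1})-\bar g_k$, let $\zeta_{k+1}$ be the point of $[\underline\zeta,\overline\zeta]$ nearest to $s_k^Ts_k/s_k^Ty_k$, or any point of this interval if the quotient is undefined. Increase $k$ and return to S1.
\end{itemize}

We work with a larger class of sequences. Fix $0<a\le b$ and $q\in[1/2,1]$. A \emph{run} is any sequence such that $x_1\in\Omega$ and
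\begin{equation}\label{run}
x_{k+1}=P_\Omega(x_k-\gamma_k\bar g_k),\qquad \bar g_k\in\partial f_{N_k}(x_k),\qquad ak^{-q}\le\gamma_k\le bk^{-q}.
\end{equation}
SPS generates a run with $q=1$ and $\gamma_k=\alpha_k\zeta_k$. So does LS-SPS, whose line search selects $\alpha_k$ from $[1/k,C_2/k]$. The same is true for the other choices of $y_k$ discussed in \cite{SPS}, and for the plain projected subgradient method with steps $1/k$. Both our upper and our lower bounds hold for all runs simultaneously, outside a null set of samples.

Progress is measured by $T_k=\sum_{l=1}^kl^{-q}$. From $T_k\le2\sqrt k$ and $\sum_{l\le k}l^{-q}/T_l\le1+\ln T_k$ we obtain, for every $p\le1$,
\begin{equation}\label{sums}
\gamma_k\le\frac{2b}{T_k},\qquad
\sum_{l=1}^k\gamma_l^2\le2b^2(1+\ln T_k),\qquad
\sum_{l=1}^k\frac{\gamma_l}{T_l^p}\le bT_k^{1-p}(1+\ln T_k).
\end{equation}
We write $A_k\preceq B_k$, or $B_k\succeq A_k$, if there is a nonrandom $m$ such that $A_k\le B_k(\ln T_k)^m$ for all large $k$. How large $k$ must be may depend on the sample and on the run. The letter $c$ denotes nonrandom positive constants, and $K$ denotes positive constants that may also depend on the sample and on the run. Both may change from line to line.

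\section{Convergence}

The following assumption is in force in the rest of the paper.

\begin{assumption}\label{A1}
The function $F$ is measurable and bounded from below by a constant, and $F(x,\xi)$ is integrable for every $x$. Each $F(\cdot,\xi)$ is convex and $L(\xi)$-Lipschitz on $\R^n$, with $E(L(\xi))<\infty$. Problem \eqref{prob} has a solution $x^*$.
\end{assumption}

After adding a constant, we may suppose that $F\ge0$. Assumption A\ref{A1} implies the assumption on $F$ made in \cite{SPS}. In particular, the Uniform Law of Large Numbers (ULLN) applies: a.s., $f_N\to f$ uniformly on every bounded set \cite[Theorem 7.48]{SDR}. Moreover,
$$G:=\sup_N\frac1N\sum_{i=1}^NL(\xi_i)$$
is a.s.\ finite, and it is a Lipschitz constant for $f$ and for all $f_N$. Hence $\|\bar g_k\|\le G$. The subgradient inequality and the nonexpansivity of $P_\Omega$ give the standard estimate
\begin{equation}\label{basic}
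\|x_{k+1}-x\|^2+2\sum_{l=j}^k\gamma_l\big(f_{N_l}(x_l)-f_{N_l}(x)\big)\le\|x_j-x\|^2+G^2\sum_{l=j}^k\gamma_l^2
\end{equation}
for all $x\in\Omega$ and $j\le k$.

The rates depend on the tail of $L$, which we describe by a parameter $r\in(1,\infty]$.

\begin{assumption}\label{A2}
If $r<\infty$, then $P(L(\xi)>t)\le ct^{-r}$ for all $t>0$. If $r=\infty$, then $L$ is bounded.
\end{assumption}

Put $\kappa=1-1/r$, $\nu=\min\{\kappa,1/2\}$ and
$$\rho(\beta)=\max\Big\{-1,\ -\beta\nu,\ \frac{1-\beta\nu}{2}-\beta\kappa\Big\},\qquad \beta^*=\frac1{\nu+2\kappa}.$$
Then $\rho(\beta)<0$ exactly when $\beta>\beta^*$. For $r=\infty$ we have $\kappa=1$, $\nu=1/2$ and $\beta^*=2/5$, and the three entries of $\rho$ correspond to the three terms of \eqref{three}.

\begin{theorem}\label{upper}
Suppose that Assumptions A\ref{A1} and A\ref{A2} hold and let $\beta>0$. Then, a.s., every run with $\liminf_kN_k/T_k^\beta>0$ satisfies
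$$f(x_k)-f^*\preceq T_k^{\rho(\beta)}.$$
In particular, $\lim_kf(x_k)=f^*$ if $\beta>\beta^*$.
\end{theorem}

The sample sizes in this theorem may be adaptive and nonmonotone. The proof rests on two propositions, for which we need some notation. Let
$$\Delta(x)=f(x)-f^*,\qquad\Delta_N(x)=f_N(x)-f_N(x^*).$$
Every element of $\partial f(x^*)$ is the expectation of a measurable selection of $\partial F(x^*,\xi)$ \cite[Theorem 7.47]{SDR}. By the optimality of $x^*$, we can therefore fix $g(\xi)\in\partial F(x^*,\xi)$ such that
\begin{equation}\label{opt}
(Eg)^T(x-x^*)\ge0\quad\text{for all }x\in\Omega.
\end{equation}
Let $\hat g_N=\frac1N\sum_{i\le N}g(\xi_i)$ and $\varepsilon_N=\|\hat g_N-Eg\|$. Let $V$ be the smallest linear subspace that contains $g(\xi)$ a.s., and let $\Pi$ be the orthogonal projection onto $V$.

The first proposition shows that the sublevel sets are bounded in the directions of $V$, which are the only directions in which $\hat g_N$ fluctuates. This is where the lower bound on $F$ enters.

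\begin{proposition}\label{gap}
Suppose that Assumption A\ref{A1} holds. Then, a.s., for all large $N$ and all $x\in\Omega$,
$$\|\Pi(x-x^*)\|\le c\min\{f(x),f_N(x)\}\qquad\text{and}\qquad\Delta_N(x)\ge-c\,\varepsilon_N.$$
\end{proposition}

\begin{proof}
The function $h\mapsto E|g^Th|$ is a norm on $V$. Hence there is $c_0>0$ such that $E|g^Th|\ge c_0\|\Pi h\|$ for all $h\in\R^n$. Take $h=x-x^*$. Since $F\ge0$, we have $g(\xi)^Th\le F(x,\xi)-F(x^*,\xi)\le F(x,\xi)$, and so
\begin{equation}\label{abs}
|g(\xi)^Th|=2(g(\xi)^Th)^+-g(\xi)^Th\le2F(x,\xi)-g(\xi)^Th.
\end{equation}
Taking expectations and using \eqref{opt} gives $c_0\|\Pi h\|\le2f(x)$.

By the ULLN on the unit sphere of $V$, for all large $N$ and all $h$ we have $\frac1N\sum_{i\le N}|g(\xi_i)^Th|\ge\frac34c_0\|\Pi h\|$. For large $N$ we also have $\varepsilon_N\le c_0/4$ and $f_N(x^*)\le f^*+1$. Since $\hat g_N-Eg\in V$, \eqref{opt} implies $\hat g_N^Th\ge-\varepsilon_N\|\Pi h\|$. Averaging \eqref{abs} over the sample now gives $c_0\|\Pi h\|\le4f_N(x)$.

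Finally, if $\Delta_N(x)<0$, then $f_N(x)\le f^*+1$ and
$$\Delta_N(x)\ge\hat g_N^Th\ge-4c_0^{-1}(f^*+1)\,\varepsilon_N.\qedhere$$
\end{proof}

The second proposition bounds the relative SAA error on large balls. The idea of subtracting the linearization at $x^*$ and applying Bernstein's inequality to the nonnegative remainder is taken from \cite{CLY}. Proposition \ref{gap} allows us to bound the linear part without a factor $\|x-x^*\|$.

\begin{proposition}\label{dev}
Suppose that Assumptions A\ref{A1} and A\ref{A2} hold and let $\beta>0$. Then, a.s., for all large $N$ we have $\varepsilon_N\le N^{-\nu}\ln^5N$ and
$$|\Delta_N(x)-\Delta(x)|\le\lambda\Delta(x)+c\,\varepsilon_N(1+\Delta(x))+\frac{(1+\|x-x^*\|)\ln^5N}{\lambda N^\kappa}$$
for all $\lambda\in(0,1]$ and all $x\in\Omega$ with $\|x-x^*\|\le N^{1/\beta}$.
\end{proposition}

\begin{proof}
Let $\tau_N=N^{1/r}\ln^2N$. By the Borel--Cantelli lemma, a.s.\ $L(\xi_i)\le\tau_i$ for all large $i$, and hence $\max_{i\le N}L(\xi_i)\le\tau_N$ for all large $N$. For such $N$, multiplication by $\mathbf 1\{L\le\tau_N\}$ does not change any sample average. Integrating the tail bound in A\ref{A2} gives, for large $N$,
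\begin{equation}\label{trunc}
E(L\mathbf 1\{L>\tau_N\})\le cN^{-\kappa},\qquad
\tfrac1NE(L^2\mathbf 1\{L\le\tau_N\})\le cN^{-2\nu}\ln^3N.
\end{equation}
We use Bernstein's inequality in the following form, always with $t=\ln^2N$. If $|Y|\le M$ and $E(Y^2)\le\sigma^2$, then with probability at least $1-2e^{-t}$ the mean of $N$ independent copies of $Y$ differs from $E(Y)$ by at most $\sqrt{2t\sigma^2/N}+2tM/N$.

Apply it first to the coordinates of $g\mathbf 1\{L\le\tau_N\}$, with $M=\tau_N$. Together with \eqref{trunc} and the Borel--Cantelli lemma, this gives $\varepsilon_N\le cN^{-\nu}\ln^4N$ for all large $N$, and the first claim follows.

Next, let $D(x,\xi)=F(x,\xi)-F(x^*,\xi)-g(\xi)^T(x-x^*)$, and denote its sample average by $D_N(x)$ and its expectation by $D(x)$. Then
$$\Delta_N(x)-\Delta(x)=D_N(x)-D(x)+(\hat g_N-Eg)^T\Pi(x-x^*).$$
By Proposition \ref{gap}, the last term is at most $c\,\varepsilon_N(1+\Delta(x))$ in absolute value.

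We have $0\le D(x,\xi)\le2L(\xi)\|x-x^*\|$, and $D(x)\le\Delta(x)$ on $\Omega$ by \eqref{opt}. So Bernstein's inequality applies to $Y=D(x,\xi)\mathbf 1\{L\le\tau_N\}$ with $M=2\tau_N\|x-x^*\|$ and $\sigma^2=M\Delta(x)$. For every $\lambda\in(0,1]$, the resulting deviation is at most $\lambda\Delta(x)+3tM/(\lambda N)$. Adding the truncation error from \eqref{trunc}, we get
\begin{equation}\label{net}
|D_N(x)-D(x)|\le\lambda\Delta(x)+c\lambda^{-1}\|x-x^*\|N^{-\kappa}\ln^4N.
\end{equation}
The set $\{x\in\Omega:\|x-x^*\|\le N^{1/\beta}\}$ contains a $1/N$-net with at most $(3N^{1+1/\beta})^n$ points, and $\sum_N(3N^{1+1/\beta})^ne^{-\ln^2N}<\infty$. Hence, a.s., \eqref{net} holds on the whole net for all large $N$. The functions $D_N$, $D$ and $\Delta$ are $2G$-Lipschitz, so passing from the net to the whole set changes them by at most $2G/N$. This error and the constant in \eqref{net} are absorbed by the last term of the claimed bound.
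\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Since $\rho(\beta)=-1$ for all $\beta\ge1/\nu$, we may assume that $\beta\nu\le1$.

We first bound the iterates. By Proposition \ref{dev}, $\varepsilon_{N_k}\preceq T_k^{-\beta\nu}$. Apply \eqref{basic} with $x=x^*$ and $j=1$, and use $\Delta_{N_l}(x_l)\ge-c\,\varepsilon_{N_l}$ for large $l$. By \eqref{sums},
\begin{equation}\label{radius}
R_k:=1+\max_{l\le k}\|x_l-x^*\|\preceq T_k^{(1-\beta\nu)/2}.
\end{equation}

Now let $k$ be large, let $k'$ be the first index with $T_{k'}\ge T_k/2$, and put $\lambda=1/\ln T_k$. For $k'\le l\le k$ we have
$$\gamma_l\le4b/T_k,\qquad N_l\ge T_k^\beta/K,\qquad R_k\le N_l^{1/\beta},\qquad c\,\varepsilon_{N_l}\le\lambda.$$
Proposition \ref{dev} and \eqref{radius} therefore give
\begin{equation}\label{rel}
|\Delta_{N_l}(x_j)-\Delta(x_j)|\le2\lambda\Delta(x_j)+e_k\qquad\text{for all }j,l\in[k',k],
\end{equation}
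where $e_k=T_k^{\rho(\beta)}(\ln T_k)^m$ for a suitable $m$. Increasing $m$ if needed, we also have $1/T_k\le R_k^2/T_k\le e_k$.

For $k'\le j\le k$ define
$$\Gamma_j=\sum_{l=j}^k\gamma_l,\qquad A_j=\frac1{\Gamma_j}\sum_{l=j}^k\gamma_l\Delta(x_l)\ge0.$$
Since $\Gamma_{k'}\ge aT_k/2$, inequality \eqref{basic} with $x=x^*$ and $j=k'$, combined with \eqref{rel}, yields
$$(1-2\lambda)A_{k'}\le e_k+\frac{R_k^2}{aT_k}+\frac{2bG^2}{T_k}.$$
Thus $A_{k'}\le Ke_k$.

To pass from this average to the last iterate we use the suffix averaging argument of Shamir and Zhang \cite{SZ}, stopped before the suffix becomes too short. Inequality \eqref{basic} with $x=x_j$, combined with \eqref{rel}, gives
$$(1-2\lambda)A_j\le(1+2\lambda)\Delta(x_j)+2e_k+2bG^2/T_k.$$
Hence $A_j-\Delta(x_j)\le4\lambda(A_j+K_1e_k/\lambda)$ with $K_1=1+bG^2$. For $j<k$ we have the identity $A_{j+1}-A_j=\gamma_j(A_j-\Delta(x_j))/\Gamma_{j+1}$, and so
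\begin{equation}\label{rec}
A_{j+1}+\frac{K_1e_k}\lambda\le\Big(1+\frac{4\lambda\gamma_j}{\Gamma_{j+1}}\Big)\Big(A_j+\frac{K_1e_k}\lambda\Big).
\end{equation}
Let $k''$ be the largest $j\in[k',k]$ with $\Gamma_j\ge4b/T_k$. For $k'\le j<k''$ we have $\gamma_j\le\Gamma_{j+1}$, and therefore $\gamma_j/\Gamma_{j+1}\le2\ln(\Gamma_j/\Gamma_{j+1})$. The sum of these ratios is at most $2\ln(\Gamma_{k'}/\Gamma_{k''})\le4\ln T_k=4/\lambda$. Iterating \eqref{rec} gives
$$A_{k''}\le e^{16}\big(A_{k'}+K_1e_k/\lambda\big)\le Ke_k\ln T_k.$$
Finally, $\Gamma_{k''}\le8b/T_k$, so the points $x_{k''},\ldots,x_k$ are within distance $8bG/T_k$ of $x_k$. Hence $\Delta(x_k)\le A_{k''}+8bG^2/T_k\preceq T_k^{\rho(\beta)}$.
\end{proof}

Let us explain the exponent $2/5$ for $r=\infty$, ignoring logarithms. By Proposition \ref{gap}, the SAA function can fall below $f_N(x^*)$ by only $N^{-1/2}$. In time $T$ this can carry the iterates to distance $R=(TN^{-1/2})^{1/2}$. At that distance, a set of scenarios of probability $1/N$, which the sample may have missed, can contribute $R/N=T^{1/2}N^{-5/4}$ to $f$. Section 4 shows that both effects can occur together.

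\subsection{Problems in two variables}

In the plane there is not enough room for both effects, and no growth condition is needed.

\begin{theorem}\label{plane}
Suppose that Assumption A\ref{A1} holds, $n\le2$ and $q>1/2$. Then, a.s., every run with $N_k\to\infty$ satisfies $\liminf_kf(x_k)=f^*$.
\end{theorem}

\begin{proof}
Here $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, so \eqref{basic} with $x=x^*$ gives $\liminf_k\Delta_{N_k}(x_k)\le0$. We pass to a subsequence along which $\limsup f_{N_k}(x_k)\le f^*$. If it has a bounded subsequence, the ULLN proves the claim. This is so if $V=\R^n$, by Proposition \ref{gap}. It is also so if $V=\{0\}$, since then $\Delta_N\ge0$ and \eqref{basic} bounds all the iterates.

In the remaining case $n=2$, $V$ is a line, and $\Pi x_k$ is bounded along the subsequence. After a further extraction, $x_k=z_k+t_kd$, where $z_k\to z$, $t_k\to+\infty$ and $d$ is one of the two unit vectors orthogonal to $V$. For fixed $t>0$, the points $x^*+(t/t_k)(x_k-x^*)$ converge to $x^*+td$. Convexity and the ULLN give $f(x^*+td)\le f^*$.

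The slope $\lim_{t\to\infty}F(x^*+td,\xi)/t$ is nonnegative, and by Fatou's lemma its expectation is zero. So it vanishes for almost every $\xi$. A finite convex function with zero asymptotic slope in direction $d$ is nonincreasing along every line with that direction \cite[Theorems 8.5 and 8.6]{Rock}. Therefore
$$H(x,\xi):=\lim_{t\to\infty}F(x+td,\xi)$$
satisfies $0\le H\le F$ and is $L(\xi)$-Lipschitz in $x$. There are at most two candidates for $d$, both nonrandom, so we may assume that the ULLN also holds for $H$ on our sample. Along the subsequence,
$$E(H(z,\xi))=\lim\frac1{N_k}\sum_{i\le N_k}H(z_k,\xi_i)\le\limsup f_{N_k}(x_k)\le f^*.$$
On the other hand, $f(x_k)\le f(z+t_kd)+G\|z_k-z\|$, and the right-hand side tends to $E(H(z,\xi))$ by dominated convergence.
\end{proof}

\section{Lower bounds}

All our examples belong to one family. The variable is $x=(u,v,w)\in\R^3$. The feasible set is either $\R^3$ or the translated orthant $[-1,\infty)\times[0,\infty)^2$, and every result of this section holds for both. The random vector is $\xi=(\eta,W,\theta)$, where $E(\eta)=0$, $W\ge1$, $E(W)<\infty$ and $0<\theta\le1$. Given a continuous nondecreasing function $\psi:[0,1]\to[0,1]$ that vanishes only at $0$, define
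$$\Phi(u,v)=\max_{0\le t\le1}\,t\big(|u|-\psi(t)v\big)$$
and
\begin{equation}\label{family}
F(x,\xi)=\big(|\eta|\max\{1,|u|\}-\eta u\big)+\Phi(u,v)+W(v-\theta w)^+.
\end{equation}
The three terms are convex and nonnegative, and we can take $L(\xi)=2(|\eta|+1+W)$. The function $\Phi$ is nonincreasing and $1$-Lipschitz in $v$. Since $f(0)=E|\eta|$ and
\begin{equation}\label{excess}
f(x)-f(0)\ge\Phi(u,v)+E\big(W(v-\theta w)^+\big)\ge0,
\end{equation}
the origin is a solution and Assumption A\ref{A1} holds.

Each term has its own role. The sampling error in $\eta$ pushes $u$ away from zero. The term $\Phi$ then pushes $v$ upwards. The hinge terms push $w$ upwards, but only as far as the observed values of $\theta$ require, and the smaller values not yet observed make $f$ large. A drift caused by the sample mean is used in \cite{ZTZ}, and unobserved scenarios drive the high-dimensional examples of \cite{SSSS,Feldman}. Here the term $\Phi$ couples the two mechanisms in one fixed problem with $F\ge0$.

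In the next two propositions we fix a sample with $G<\infty$, a nondecreasing sequence $N_k$, and a run $x_k=(u_k,v_k,w_k)$ for \eqref{family}. We write
$$\bar\eta_N=\frac1N\sum_{i\le N}\eta_i,\qquad\mu_k=\min_{i\le N_k}\theta_i,\qquad B=1+2\|x_1\|+2bG.$$

\begin{proposition}\label{inv}
The sequence $w_k$ is nondecreasing, and for all $k$
$$|u_k|\le B,\qquad\mu_kw_k^+-B\le v_k\le w_k^++B.$$
\end{proposition}

\begin{proof}
The projection acts on each coordinate separately and never reverses the direction of a move. Each coordinate moves by at most $bG$ per iteration. Since $f_N$ is nonincreasing in $w$, the sequence $w_k$ is nondecreasing. Also, $\mu_k$ is nonincreasing.

Consider the four sequences $u_k$, $-u_k$, $v_k-w_k^+$ and $\mu_kw_k^+-v_k$. Each starts at a value at most $2\|x_1\|$ and increases by at most $2bG$ per iteration. It is enough to show that none of them increases while it exceeds $1+\|x_1\|$.

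For $\pm u_k$ this holds because $f_N$ is nondecreasing in $u$ on $[1,\infty)$ and nonincreasing in $u$ on $(-\infty,-1]$. If $v_k>w_k^+$, all sampled hinge terms are positive at $x_k$. The $v$-component of $\bar g_k$ is then at least $-1+\frac1{N_k}\sum_{i\le N_k}W_i\ge0$, so $v_{k+1}\le v_k$. If $\mu_kw_k^+-v_k>|w_1|$, then $\theta_iw_k\ge\mu_kw_k^+-|w_1|>v_k$ for all $i\le N_k$. All sampled hinge terms then vanish near $x_k$, so $w_{k+1}=w_k$ and $v_{k+1}\ge v_k$.
\end{proof}

Together with \eqref{excess}, this shows that whenever $w_k\ge0$,
\begin{equation}\label{unseen}
f(x_k)-f^*\ge E_\xi\Big(W\big((\mu_k-\theta)w_k-B\big)^+\Big),
\end{equation}
where the expectation is over a new scenario $\xi$, with $\mu_k$, $w_k$ and $B$ held fixed. It remains to show that $w_k$ becomes large. We deduce this from \eqref{basic}, which is why the argument does not depend on how the steps are chosen.

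\begin{proposition}\label{escape}
Let $I=\{j,\ldots,k\}$, $\delta\in(0,1]$ and $\sigma\in\{-1,1\}$. Suppose that $\sigma\bar\eta_{N_l}\ge\delta$ for all $l\in I$ and that
\begin{equation}\label{long}
\delta\sum_{l\in I}\gamma_l>\frac{18}{\mu_k^2\,\psi(\delta/4)^2}+2G^2\sum_{l\in I}\gamma_l^2.
\end{equation}
Then $w_k^+>1/(2\psi(\delta))-B$.
\end{proposition}

\begin{proof}
Put $R=1/(2\psi(\delta))$ and suppose that $w_k^++B\le R$. By Proposition \ref{inv}, all coordinates of $x_l$, $l\in I$, are at most $R$ in absolute value. Fix $l\in I$, and let $d=\sigma\bar\eta_{N_l}\ge\delta$ and $\bar u=\min\{|u_l|,1\}$. Since $\frac1{N_l}\sum_{i\le N_l}|\eta_i|\ge d$, the first term of \eqref{family} contributes at least $d(|u_l|-1)^+-d|u_l|=-d\bar u$ to $f_{N_l}(x_l)-f_{N_l}(0)$. Taking $t=\delta$ in the definition of $\Phi$, we obtain
$$f_{N_l}(x_l)-f_{N_l}(0)\ge-d\bar u+\delta\big(\bar u-\psi(\delta)R\big)=-(d-\delta)\bar u-\frac\delta2\ge-d+\frac\delta2.$$

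Now let $\hat v=1/\psi(\delta/4)$ and $\hat x=(\sigma,\hat v,\hat v/\mu_k)\in\Omega$. All sampled hinge terms vanish at $\hat x$. Moreover, $\Phi(\sigma,\hat v)\le\delta/4$, because $1-\psi(t)\hat v\le0$ for $t\ge\delta/4$. Hence $f_{N_l}(\hat x)-f_{N_l}(0)\le-d+\delta/4$, and so
$$f_{N_l}(x_l)-f_{N_l}(\hat x)\ge\delta/4\qquad\text{for all }l\in I.$$
Since $R\le\hat v/2$, $\hat v\ge1$ and $\mu_k\le1$, we have $\|x_j-\hat x\|\le3\hat v/\mu_k$. Inequality \eqref{basic} with $x=\hat x$ now contradicts \eqref{long}.
\end{proof}

We can now show that Theorem \ref{upper} is sharp for all $\beta<1/\nu$. For larger $\beta$, that theorem already gives the usual bound $1/T_k$ of the deterministic subgradient method, up to logarithms.

\begin{theorem}\label{lower}
Let $r\in(1,\infty]$ and $0<\beta<1/\nu$. There is a problem of the form \eqref{family}, which depends only on $r$ and $\beta$ and satisfies Assumptions A\ref{A1} and A\ref{A2}, with the following property. If $N_k=O(T_k^\beta)$ is nonrandom and nondecreasing, then, a.s., every run satisfies
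\begin{equation}\label{low1}
\|x_k\|\succeq T_k^{(1-\beta\nu)/2},\qquad f(x_k)-f^*\succeq T_k^{(1-\beta\nu)/2-\beta\kappa},
\end{equation}
and
\begin{equation}\label{low2}
\limsup_{k\to\infty}\frac{\ln(f(x_k)-f^*)}{\ln T_k}\ge\rho(\beta).
\end{equation}
In particular, $f(x_k)\to+\infty$ if $\beta<\beta^*$.
\end{theorem}

\begin{proof}
\emph{The problem.} Let $Z$ be exponentially distributed with mean $1$, and put $W=e^{Z/r}$ and $\theta=1/(1+Z)$. Independently of $Z$, let $\eta$ be uniform on $[-1,1]$ if $r\ge2$, and symmetric $r$-stable if $1<r<2$. For $r<\infty$, both $W$ and $|\eta|$ have tails $O(t^{-r})$. For $r=\infty$ both are bounded. So A\ref{A2} holds. Put
$$p=\frac{1-\beta\nu}{2\beta\nu},\qquad\psi(t)=t^p\big(\ln(1/t)\big)^{3p+9}\quad\text{for }0<t\le t_0,$$
where $t_0\le1/e$ is so small that $\psi$ is increasing and at most $1$ on $(0,t_0]$. Set $\psi(0)=0$ and $\psi(t)=\psi(t_0)$ for $t\ge t_0$.

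\emph{The sample.} The sums $S_N=\sum_{i\le N}\eta_i$ satisfy
\begin{equation}\label{walk}
E|S_N|\le cN^{1-\nu},\qquad P(|S_N|\le tN^{1-\nu})\le ct\quad\text{for all }t>0.
\end{equation}
In the stable case, $S_N/N^{1-\nu}$ has the law of $\eta$, which is integrable and has a bounded density. In the uniform case, $S_N/\sqrt N$ has variance $1/3$, and for $N\ge2$ Fourier inversion bounds its density by $\frac{\sqrt N}{2\pi}\int_\R|\sin t/t|^Ndt\le c$. The case $N=1$ is immediate.

By the Borel--Cantelli lemma, a.s.\ $Z_i\le\ln i+2\ln\ln i$ for all large $i$. Hence, for large $k$,
\begin{equation}\label{mu}
\mu_k\ge\frac1{1+M_k},\qquad\text{where }M_k=\beta\ln T_k+3\ln\ln T_k.
\end{equation}

\emph{Intervals of constant drift.} For large $j$, consider the indices $k$ with $2^j\le T_k<2^{j+1}$. The sum of $k^{-q}$ over them is at least $2^j-1$. On these indices the nondecreasing sequence $\lfloor j^8\ln N_k\rfloor$ takes $O(j^9)$ values. So they contain a nonrandom interval $I_j$, with first sample size $n_j$, such that
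$$\sum_{k\in I_j}k^{-q}\ge c\,2^jj^{-9},\qquad n_j\le N_k\le n_j(1+2j^{-8})\quad\text{for }k\in I_j.$$
By \eqref{walk}, $P(|S_{n_j}|\le j^{-2}n_j^{1-\nu})\le cj^{-2}$. By \eqref{walk} and Doob's maximal inequality,
$$P\Big(\max_{0\le i\le2n_jj^{-8}}|S_{n_j+i}-S_{n_j}|\ge\tfrac12j^{-2}n_j^{1-\nu}\Big)\le cj^{2-8(1-\nu)}\le cj^{-2}.$$
These probabilities are summable, and $n_j=O(2^{\beta j})$. Hence, a.s., for all large $j$ the sign of $\bar\eta_{N_k}$ is constant on $I_j$ and
$$|\bar\eta_{N_k}|\ge\tfrac14j^{-2}n_j^{-\nu}\ge\delta_j:=j^{-3}2^{-\beta\nu j}\qquad\text{for }k\in I_j.$$
The rest of the proof is deterministic.

\emph{Proof of \eqref{low1}.} Both $\psi(\delta_j)$ and $\psi(\delta_j/4)$ lie within constant factors of $j^92^{-(1-\beta\nu)j/2}$. Take $I=I_j$ and $\delta=\delta_j$ in \eqref{long}. The left-hand side is at least $c\,2^{(1-\beta\nu)j}j^{-12}$. By \eqref{mu} and \eqref{sums}, the right-hand side is at most $K2^{(1-\beta\nu)j}j^{-16}+Kj$. So Proposition \ref{escape} applies for all large $j$. Since $w_k$ is nondecreasing, we have $w_k\ge c\,2^{(1-\beta\nu)j/2}j^{-9}$ whenever $T_k\ge2^{j+1}$ and $j$ is large. Therefore
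\begin{equation}\label{w}
w_k\succeq T_k^{(1-\beta\nu)/2}.
\end{equation}
On the event $Z\ge M_k+1$ we have $\mu_k-\theta\ge(2+M_k)^{-2}$, by \eqref{mu}. Also,
$$E(W\mathbf 1\{Z\ge M_k+1\})=\kappa^{-1}e^{-\kappa(M_k+1)}\succeq T_k^{-\beta\kappa}.$$
Inserting these two bounds and \eqref{w} into \eqref{unseen} completes the proof of \eqref{low1}.

\emph{Proof of \eqref{low2}.} In view of \eqref{low1}, it remains to show that the upper limit is at least $-\beta\nu$. For $t\le t_0$ and $\Lambda\ge1$ we have $\psi(t/\Lambda)\le\Lambda^{-p}(1+\ln\Lambda)^{3p+9}\psi(t)$. Choose $\Lambda$ so that the factor in front of $\psi(t)$ is at most $1/2$, and put $c_1=\Lambda/t_0$. Then $\psi(t/c_1)\le\psi(t)/2$ on $[0,1]$. For $v\ge0$ it follows that
$$t\Big(|u|-\psi(t)\frac v2\Big)\le c_1\cdot\frac t{c_1}\Big(|u|-\psi\Big(\frac t{c_1}\Big)v\Big)\le c_1\Phi(u,v).$$
Thus $\Phi(u,v/2)\le c_1\Phi(u,v)$. The same holds for $v<0$, by monotonicity.

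Let $\tilde x_k=(u_k,v_k/2,w_k/2)$. Passing from $x_k$ to $\tilde x_k$ leaves the first term of \eqref{family} unchanged and halves the hinge terms. By the subgradient inequality and \eqref{excess},
$$-\bar g_k^T(0,v_k,w_k)\le2\big(f_{N_k}(\tilde x_k)-f_{N_k}(x_k)\big)\le2c_1(f(x_k)-f^*).$$
The projection does not increase $|v|$ or $|w|$, so
$$v_{k+1}^2+w_{k+1}^2\le v_k^2+w_k^2+4c_1\gamma_k(f(x_k)-f^*)+G^2\gamma_k^2.$$
Suppose that $f(x_k)-f^*\le T_k^{-p'}$ for all large $k$, with $\beta\nu<p'\le1$. Then \eqref{sums} gives $w_k^2\preceq T_k^{1-p'}$, which contradicts \eqref{w}.
\end{proof}

Theorems \ref{upper} and \ref{lower} combine into the following statement for the original algorithms.

\begin{corollary}\label{crit}
Consider SPS or LS-SPS with cumulative samples of size $N_k=\lceil(\ln(k+1))^\beta\rceil$, $\beta>0$, on problems that satisfy Assumptions A\ref{A1} and A\ref{A2}. Let
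$$\beta^*=\begin{cases}2/5,&r=\infty,\\ 2r/(5r-4),&2\le r<\infty,\\ r/(3r-3),&1<r<2.\end{cases}$$
If $\beta>\beta^*$, then $f(x_k)\to f^*$ a.s.\ on every such problem. If $\beta<\beta^*$, then $f(x_k)\to+\infty$ a.s.\ on some such problem in $\R^3$, from every starting point.
\end{corollary}

Let us compare this with \cite{SPS} for $r=\infty$, where the subgradients are bounded by a nonrandom constant. First, the boundedness hypothesis in \cite[Theorems 3.1 and 3.3]{SPS} cannot be dropped, even if the method starts at a solution. Second, by \eqref{low1}, the exponent $2$ that corresponds to \eqref{summ} cannot be lowered if one wants bounded iterates. Third, for $2/5<\beta<2$ the values converge while the iterates may tend to infinity. An argument that passes through boundedness of the iterates therefore cannot reach this range.

\subsection{Integrable Lipschitz moduli}

The exponent $\beta^*$ tends to infinity as $r$ decreases to $1$. Without Assumption A\ref{A2}, even $N_k=k$ or a geometric increase can fail, although the subgradients remain bounded along almost every sample path.

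\begin{theorem}\label{any}
Let $q\in[1/2,1]$ and let $N_k\to\infty$ be any nonrandom nondecreasing sequence. There is a problem of the form \eqref{family}, satisfying Assumption A\ref{A1}, on which, a.s., every run satisfies $f(x_k)\to+\infty$.
\end{theorem}

\begin{proof}
Let $J$ take the value $j\ge1$ with probability $p_j>0$, to be chosen below, and the value $0$ with the remaining probability. For $1\le j\le\infty$ put
$$U^{(j)}=\sum_{i=1}^j\frac{\mathbf 1\{J=i\}}{i(i+1)p_i}.$$
Then $E(U^{(j)})=1-1/(j+1)$, and the law of $U^{(j)}$ depends only on $p_1,\ldots,p_j$. We take
$$W=1+U^{(\infty)},\qquad\eta=1-U^{(\infty)},\qquad\theta=\frac1{J+1},\qquad\psi(t)=t^5,$$
and put $\delta_j=1/(2j+2)$.

We choose the numbers $p_j$ and intervals $I_j=\{l_j,\ldots,k_j\}$ by induction, starting from $p_1=1/4$ and $k_0=0$. Suppose that $p_1,\ldots,p_j$ and $k_{j-1}$ are known. By the strong law of large numbers there is $l_j>k_{j-1}$ such that, with probability at least $1-j^{-2}$, the sample averages of $1-U^{(j)}$ are at least $\delta_j$ for all sample sizes $N\ge N_{l_j}$. Since $\sum k^{-q}=\infty$ and $k^{-q}\to0$, we can choose $k_j$ so that
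$$\sum_{k\in I_j}k^{-q}\ge j^{14}\Big(1+\sum_{k\in I_j}k^{-2q}\Big).$$
Finally, let $p_{j+1}=\min\{p_j/2,\,1/(j^2N_{k_j})\}$.

The probability that some $J_i$ with $i\le N_{k_j}$ exceeds $j$ is at most $2p_{j+1}N_{k_j}\le2j^{-2}$. By the Borel--Cantelli lemma, a.s., for all large $j$,
$$\mu_{k_j}\ge\frac1{j+1}\qquad\text{and}\qquad\bar\eta_{N_k}\ge\delta_j\quad\text{for }k\in I_j.$$
For $I=I_j$ and $\delta=\delta_j$, the left-hand side of \eqref{long} is at least $cj^{13}(1+\sum_{I_j}k^{-2q})$, and the right-hand side is at most $K(j^{12}+\sum_{I_j}k^{-2q})$. Proposition \ref{escape} gives $w_{k_j}\ge j^5$ for large $j$.

For $k_j\le k\le k_{j+1}$ we thus have $w_k\ge j^5$ and $\mu_k\ge1/(j+2)$. Keeping only the event $J=j+2$ in \eqref{unseen}, we obtain, for large $j$,
$$f(x_k)-f^*\ge\frac1{(j+3)^2}\Big(\frac{j^5}{(j+3)^2}-B\Big).$$
The right-hand side tends to infinity with $j$.
\end{proof}

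\section{Conclusions}

We have determined how slowly a cumulative sample may grow when SPS is applied on an unbounded set, for solvable convex problems whose sampled functions have a common lower bound. For uniformly Lipschitz functions and $N_k\approx(\ln k)^\beta$, the values converge a.s.\ if $\beta>2/5$, and they can tend to infinity if $\beta<2/5$. The iterates can be unbounded for every $\beta<2$. Heavier tails of the Lipschitz modulus raise the critical exponent, and under integrability alone no predetermined nondecreasing sequence $N_k\to\infty$ works for all problems. The examples need three variables, and they apply to every choice of the step sizes and spectral coefficients that the method allows. The behavior exactly at the critical exponent and the optimal logarithmic factors remain open, as does the corresponding threshold when the sample is partly renewed between iterations.

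\end{document}
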